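\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\DD}{\mathrm D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\ii}{\mathbf i}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Def}{Def}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Almost Sure Uniqueness for Variational Data Assimilation]{Almost Sure Uniqueness for Variational Data Assimilation with the Three Dimensional Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49J55, 35Q30; Secondary 49K20, 76D55, 86A10}

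\begin{document}

\begin{abstract}
Weakly constrained variational data assimilation (4D--Var) in continuous time is considered for the Navier--Stokes equations on the three dimensional torus, with finitely many smooth linear observations corrupted by white noise.
The model error acts on every Fourier mode and has a homogeneous covariance of power law type.
Under an algebraic condition on the observations, which involves neither the viscosity nor the length of the window, it is shown that for each initial condition of finite energy the cost functional almost surely has exactly one minimiser among all Leray--Hopf solutions.
This minimiser is stable under perturbations of the data.
Neither regularity nor uniqueness is assumed for the Navier--Stokes equations themselves.
The condition holds if one observes the Fourier modes with wave vectors in a set generating $\Z^3$ (twelve scalars suffice), and it holds for a single scalar observation which is generic in the sense of Baire.
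If the wave vectors do not generate $\Z^3$, uniqueness fails with positive probability for a suitable covariance and an unforced fluid starting from rest.
\end{abstract}

\maketitle

\section{Introduction and main results}
\label{sec:intro}

Variational data assimilation reconstructs the motion of a fluid from a record of observations by minimising a cost which weighs the misfit to the data against the violation of the equations of motion.
The method goes by the name of weakly constrained 4D--Var in the geosciences~\cite{Derber,Tremolet} and of minimum energy estimation in engineering~\cite{Mortensen}.
Its output is well defined only if the minimiser is unique.
This is not at all clear, since the model is nonlinear, the cost is not convex, and only a few degrees of freedom are observed.

Br\"ocker~\cite{Broecker}, extending~\cite{ZeitouniDembo}, studied this problem in continuous time for observations containing white noise.
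His framework covers finite dimensional models with an energy conserving quadratic nonlinearity, such as truncations of the Navier--Stokes equations.
He proved the existence of minimisers and a maximum principle, and noted that the noise limits the regularity of optimal controls.
Under further assumptions, he showed uniqueness to be equivalent to differentiability of the value function at the initial condition.
This criterion is met at Lebesgue almost every initial condition, but it does not settle the question for a given one.

We will show that the irregularity of the controls can be used to prove uniqueness, for any given initial condition and almost every observation path.
The argument needs no truncation.
It applies to the full Navier--Stokes equations in three dimensions, where the state equation is available globally only in a weak sense.

To state the problem, let $I=[0,T]$ and let $\T^3=(\R/2\pi\Z)^3$, with points $r$ and normalised Lebesgue measure.
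Let $E$ be the space of real, square integrable, divergence free vector fields with zero mean.
We write $\ip{.}{.}$ and $\abs{.}$ for its scalar product and norm, $P$ for the orthogonal projection onto $E$, and $\norm{.}$ for the norm of $L^2(I,E)$.
For $\sigma\in\R$, the corresponding Sobolev space $E^\sigma$ has the norm $\abs{x}_\sigma^2=\sum_k\abs{k}^{2\sigma}\abs{\hat x(k)}^2$, and $E^\infty$ is the Fr\'echet space of smooth elements of $E$.
The {\em spectrum} of a field is the support of its Fourier transform.
The {\em state equation} is
\begin{equation}\label{equ:state}
\dot x=f(x)+gu,\qquad x(0)=\xi,
\end{equation}
where
\[
f(x)=Lx+f_0-B(x,x),\quad Lx=\nu\Delta x-P(\omega\times x),\quad B(x,y)=P\big((x\cdot\nabla)y\big).
\]
Here $f_0$ is a body force and $\omega$ accounts for the Coriolis force; both may vanish.
The control $u$ represents the model error, whose covariance is $Q:=g^2$.
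The observation operator is
\[
hx=(\ip{e_1}{x},\ldots,\ip{e_d}{x}),\qquad\text{with adjoint}\quad h^*c=\sum_jc_je_j.
\]
The following hypothesis is in force throughout.

\begin{hypothesis}\label{hyp:I}
\begin{enumerate}
\item $T>0$, $\nu>0$, $\omega\in\R^3$, $\xi\in E$, and $f_0,e_1,\ldots,e_d\in E^\infty$.
\item The operator $g$ multiplies the $k$th Fourier coefficient by a number $g_k=g_{-k}>0$, and for some $s\geq0$ the sequence $\abs{k}^sg_k$ has a finite positive limit as $\abs{k}\to\infty$.
\end{enumerate}
\end{hypothesis}

In particular, $g$ may be the identity.
A {\em process} is a pair $(x,u)$ such that $u\in L^2(I,E)$ and $x$ is a Leray--Hopf solution of~\eqref{equ:state}.
That is, $x:I\to E$ is weakly continuous, belongs to $L^2(I,E^1)$, solves~\eqref{equ:state} in the sense of distributions, and the function
\[
\mathcal E(t)=\frac12\abs{x(t)}^2+\int_0^t\nu\abs{x}_1^2-\ip{f_0+gu}{x}\:\dd t'
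\]
satisfies the {\em energy inequality from time $a$}, namely $\mathcal E(t)\leq\mathcal E(a)$ for all $t\geq a$, for $a=0$ and for almost all $a\in I$.
We do not assume that $u$ determines $x$.
For forces in $L^1(I,L^2(\R^3))$, uniqueness of Leray--Hopf solutions is known to fail~\cite{ABC}.

The observations enter in integrated form, as an element $\eta$ of the space $\Omega$ of continuous paths $I\to\R^d$ starting at zero.
We equip $\Omega$ with the supremum norm, and ``almost every $\eta$'' refers to the standard Wiener measure.
By the Cameron--Martin theorem, a statement valid for almost every $\eta$ holds almost surely for $\eta(t)=\int_0^t\dot\zeta\:\dd t'+W(t)$, where $W$ is a Wiener process and $\dot\zeta$ is any square integrable signal independent of $W$.
The signal need not come from the model.

\medskip
\noindent\textbf{Problem VAR.}
{\itshape Given $\eta\in\Omega$, find a process which minimises
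\begin{equation}\label{equ:cost}
A_\eta(x,u)=\frac12\int_I\abs{u}^2\:\dd t+\frac12\int_I\abs{hx}^2\:\dd t-\int_Ihx\cdot\dd\eta .
\end{equation}}

\noindent
The last term is a Riemann--Stieltjes integral, which exists because $hx$ is absolutely continuous.
We say that processes $(x_n,u_n)$ {\em converge} to $(x,u)$ if $x_n\to x$ in both $L^2(I,E)$ and $C(I,E^{-1})$, and $u_n\to u$ weakly in $L^2(I,E)$.
Existence follows from the direct method, much as in~\cite{Broecker}.

\begin{theorem}\label{thm:existence}
Under Hypothesis~\ref{hyp:I}, Problem~VAR has a solution for every $\eta\in\Omega$.
\end{theorem}

For uniqueness we need a condition on the observations.
Put $\Def p=\nabla p+(\nabla p)^{\mathrm t}$ and $N(x,p)=P\big((\Def p)x\big)$.
Integration by parts shows that for $x,y,p\in E^\infty$,
\begin{equation}\label{equ:N}
\ip{N(x,p)}{y}=\ip{N(y,p)}{x}=-\ip{p}{B(x,y)+B(y,x)},
\end{equation}
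so that $\DD f(x)^*p=L^*p+N(x,p)$.
We define a bilinear and a cubic operation on $E^\infty$ by
\begin{align}
e*e'&=N(Qe',e)-N(Qe,e'),\label{equ:star}\\
\Gamma(e)&=N(q,w)-N\big(Qw+2B(q,q),e\big),\quad\text{where }q=Qe,\ w=N(q,e).\label{equ:gamma}
\end{align}
Both will turn out to be Poisson brackets.
Let $S$ be the smallest linear subspace of $E^\infty$ which contains $e_1,\ldots,e_d$ and is closed under $*$ and $\Gamma$.

\begin{hypothesis}\label{hyp:II}
Hypothesis~\ref{hyp:I} holds, and no nonzero element of $E^\infty$ is orthogonal to~$S$.
\end{hypothesis}

Note that $S$ depends on $h$ and $g$ only.
Our main result is the following.

\begin{theorem}[Uniqueness]\label{thm:uniqueness}
Under Hypothesis~\ref{hyp:II}, the following holds for almost every $\eta$.
\begin{enumerate}
\item Problem~VAR has exactly one solution $(x_*,u_*)$.
\item Let $\eta_n\to\eta$ in $\Omega$, and let $(x_n,u_n)$ be processes with $A_{\eta_n}(x_n,u_n)-\inf A_{\eta_n}\to0$.
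Then $(x_n,u_n)$ converges to $(x_*,u_*)$, and $\norm{u_n-u_*}\to0$.
\item Suppose that $\xi$ is a trigonometric polynomial.
For large $m$, let $(x_m,u_m)$ minimise $A_\eta$ among the processes whose state has spectrum in $\{\abs{k}\leq m\}$.
Then the entire sequence converges to a process, which does not depend on the choice of these minimisers.
\end{enumerate}
\end{theorem}

Item~(b) covers, for instance, data which are sampled at increasingly dense times and then interpolated.
Item~(c) concerns the spectral least squares method, in which $u=g^{-1}(\dot x-f(x))$ is substituted into the cost.
We do not know whether its limit always equals $(x_*,u_*)$, as this would require approximating the optimal cost with smooth flows.

Hypothesis~\ref{hyp:II} asks for very few observations.
For a finite set $K=-K\subset\Z^3\setminus\{0\}$, let $E_K$ be the space of all fields in $E$ with spectrum in $K$.

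\begin{theorem}\label{thm:examples}
Under Hypothesis~\ref{hyp:I}, each of the following implies Hypothesis~\ref{hyp:II}.
\begin{enumerate}
\item The span of $e_1,\ldots,e_d$ contains $E_K$, where $K$ generates the group $\Z^3$.
\item The field $e_1$ belongs to a certain dense $G_\delta$ subset of $E^\infty$ which depends only on $g$. Here $d=1$ is permitted.
\end{enumerate}
\end{theorem}

Thus the twelve Fourier modes with $\abs{k}=1$ suffice, whatever the viscosity, the forcing and the length of the window.
Item~(b) is reminiscent of Takens' theorem~\cite{Takens}, although here the state space has infinite dimension.
The next result shows that the condition on $K$ is sharp and that ``almost every'' cannot be replaced by ``every''.

\begin{theorem}\label{thm:sharp}
Assume Hypothesis~\ref{hyp:I} with $\xi=f_0=0$, and let $e_1,\ldots,e_d$ be an orthonormal basis of $E_K$, where $K\neq\emptyset$.
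After finitely many of the $g_k$ have been suitably increased, Problem~VAR has more than one solution for some smooth $\eta$.
If $K$ does not generate $\Z^3$, this can be arranged for all $\eta$ in a nonempty open subset of $\Omega$, and hence with positive probability.
\end{theorem}

The proof of Theorem~\ref{thm:uniqueness} runs as follows.
After establishing existence in Section~\ref{sec:existence}, we show in Section~\ref{sec:maximum} that on a dense open set of times, a minimiser is smooth in space and solves a Hamiltonian system driven by $\eta$.
In Section~\ref{sec:roughness}, the roughness of $\eta$ is used to show that two solutions of this system with the same output $hx$ have the same state.
This step is local in time, which is why possible singularities do no harm.
In Section~\ref{sec:value}, we differentiate the value function with respect to the data and find that almost surely all minimisers have the same output.
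Section~\ref{sec:examples} proves Theorems~\ref{thm:examples} and~\ref{thm:sharp}, and also obtains almost sure uniqueness for the Lorenz'63 example of~\cite{Broecker}.

Among earlier work, the closest besides~\cite{Broecker} is that of Fursikov~\cite{Fursikov}, who studied optimality conditions, smoothness and uniqueness for deterministic extremal problems governed by the Navier--Stokes system.
Tracking problems with a weakly continuous, non-affine control to state map always have several solutions for some targets~\cite{ChristofHafemeyer}.
Uniqueness results for 4D--Var with the Burgers equation are given in~\cite{Cox}.
For the Bayesian formulation, which concerns the posterior measure instead of a minimiser, see~\cite{HLS} in two dimensions and~\cite{LMW} for ill-posed forward problems.
We are not aware of an earlier uniqueness theorem for 4D--Var with the Navier--Stokes equations in which finitely many fixed observations serve for all viscosities and windows.

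Several ingredients of the proof are borrowed.
That a Gaussian perturbation singles out one value of the quantity to which it couples is well known~\cite{KimPollard,IturriagaKhanin}; in our case this yields only $hx$.
The separation of rough from regular terms is a pathwise form of Norris' lemma, for which we follow~\cite{FrizShekhar,HairerPillai}; see also~\cite{MattinglyPardoux}.
Observability of finite dimensional Hamiltonian systems was described through Poisson brackets in~\cite{Schaft}.
Generating all Fourier modes from a few is familiar from controllability and ergodicity~\cite{AgrachevSarychev,Romito,HairerMattingly}, where the operation is $B(e,e')+B(e',e)$ instead of $e*e'$.

We stress that our results are about global minimisers and say nothing about local ones.
Nor do they assert that $x_*$ is close to the flow which produced the data.
Results of that kind, such as~\cite{AOT}, use a number of observations which grows as the viscosity decreases.

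\section{Proof of the existence result}
\label{sec:existence}

We call a process {\em strong} on $[a,b]$ if $x\in C([a,b],E^1)\cap L^2([a,b],E^2)$.
In this case $\mathcal E$ is constant on $[a,b]$.
The following facts are classical; see~\cite{Temam,Sohr,RRS}.

\begin{lemma}\label{lem:leray}
\begin{enumerate}
\item Every $u\in L^2(I,E)$ is the control of some process, and all processes satisfy
\begin{equation}\label{equ:energy}
\sup_I\abs{x}^2+\int_I\abs{x}_1^2\:\dd t\leq C(1+\norm{u}^2).
\end{equation}
\item A sequence of processes with $\norm{u_n}$ bounded has a subsequence converging to a process.
\item For every $R$ there are $\tau,R'>0$ with the following property.
If $\norm{u}\leq R$, $\abs{x(a)}_1\leq R$, and the energy inequality holds from time $a$, then the process is strong on $[a,a+\tau]\cap I$, with both norms in the definition bounded by $R'$.
\end{enumerate}
\end{lemma}

Item~(a) is Leray's theorem.
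Item~(b) follows from~\eqref{equ:energy}, the resulting bound on $\dot x_n$ in $L^2(I,E^{-3})$, and the Aubin--Lions lemma.
The energy inequality passes to the limit because $\ip{gu_n}{x_n}$ converges weakly in $L^1(I)$ and, along a subsequence, $\abs{x_n(a)}\to\abs{x(a)}$ for almost all $a$.
Item~(c) combines local existence in $E^1$ with weak--strong uniqueness, applied to the force $f_0+gu-P(\omega\times x)$, which is bounded in $L^2(I,E)$.

Given a nonempty set $\cX$ of processes, we define its {\em value function} as
\[
V(\eta)=\inf_{(x,u)\in\cX}A_\eta(x,u).
\]
In contrast to~\cite{Broecker}, its argument is the observation path, while $\xi$ stays fixed.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item There are constants $C_0$ and $C_\eta$ such that for all processes
\[
\abs{A_\eta(x,u)-A_{\eta'}(x,u)}\leq C_0\norm{\eta-\eta'}_\infty(1+\norm{u}^2),\qquad
A_\eta(x,u)\geq\tfrac14\norm{u}^2-C_\eta .
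\]
\item The functional $A_\eta(x,u)-\frac12\norm{u}^2$ is continuous along convergent sequences of processes.
\item $V$ is finite, concave and continuous on $\Omega$.
If $\eta_n\to\eta$, $(x_n,u_n)\in\cX$ and $A_{\eta_n}(x_n,u_n)-V(\eta_n)\to0$, then $A_\eta(x_n,u_n)\to V(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Testing the state equation with $e_j$ gives $\abs{\frac{\dd}{\dd t}hx}\leq C(1+\abs{x}^2+\abs{u})$.
By~\eqref{equ:energy}, the supremum and the total variation of $hx$ are thus at most $C(1+\norm{u}^2)$, and the first estimate follows by partial integration.
Now choose a continuously differentiable $\eta'\in\Omega$ with $C_0\norm{\eta-\eta'}_\infty\leq\frac18$.
By~\eqref{equ:energy} we have $A_{\eta'}\geq\frac12\norm{u}^2-C(1+\norm{u})$, which gives the second estimate.
Item~(b) is clear for continuously differentiable $\eta$, and the first estimate extends it to all $\eta$.

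As an infimum of affine functions, $V$ is concave.
By~(a), for $\eta'$ near $\eta$ we have $A_{\eta'}\geq\frac18\norm{u}^2-C$ and $V(\eta')\leq C$.
Hence the processes with $A_{\eta'}\leq V(\eta')+1$ have uniformly bounded controls, and on such processes $\abs{A_{\eta'}-A_\eta}\leq C\norm{\eta-\eta'}_\infty$.
This proves~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
A minimising sequence has bounded controls by Lemma~\ref{lem:cost}(a), and hence a convergent subsequence by Lemma~\ref{lem:leray}(b).
The limit is a minimiser by Lemma~\ref{lem:cost}(b) and weak lower semicontinuity of the norm.
\end{proof}

The same proof shows that the infimum over $\cX$ is attained whenever $\cX$ contains the limits of its convergent sequences.

\section{A local maximum principle}
\label{sec:maximum}

We cannot derive necessary conditions by varying the control as in~\cite{Broecker}, since we have no control to state map to differentiate.
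Instead we vary the state, on intervals where it is strong, and read off the control from the equation.

For an open interval $J$, put $X^\sigma(J)=C(J,E^\sigma)\cap L^2_{\mathrm{loc}}(J,E^{\sigma+1})$.
Two standard facts will be needed.
The first is interior regularity for the heat equation: if $y\in L^2_{\mathrm{loc}}(J,E^\rho)$ for some $\rho\in\R$, then for either sign
\begin{equation}\label{equ:heat}
\pm\dot y-\nu\Delta y\in L^2_{\mathrm{loc}}(J,E^{\sigma-1})\quad\Longrightarrow\quad y\in X^\sigma(J),
\end{equation}
with the corresponding bounds on compact subintervals.
The second is the Sobolev product law (see for instance~\cite{DFS}, from which the periodic case follows by localisation): multiplication is continuous
\begin{equation}\label{equ:product}
H^a(\T^3)\times H^b(\T^3)\to H^c(\T^3)\quad\text{if }a+b\geq0,\ c\leq\min\{a,b\},\ c<a+b-\tfrac32 .
\end{equation}

\begin{lemma}\label{lem:state}
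Let $(x,u)$ be strong on $[a,b]$, put $J=(a,b)$, and suppose $gu\in L^2_{\mathrm{loc}}(J,E^\sigma)$ with $\sigma\geq0$.
Then $x\in X^{\sigma+1}(J)$, with bounds depending only on the assumed bounds for $x$ and $gu$.
In particular, $x$ always lies in $X^{s+1}(J)$.
\end{lemma}

\begin{proof}
If $x\in X^\rho(J)$ with $\rho\geq1$, then $B(x,x)\in L^2_{\mathrm{loc}}(J,E^{\rho-3/4})$ by~\eqref{equ:product}.
By~\eqref{equ:heat}, we may then replace $\rho$ with $\min\{\rho+\frac14,\sigma+1\}$.
Start from $\rho=1$ and repeat finitely many times.
\end{proof}

A {\em test function} on $J$ is a finite sum $\phi(t)=\sum_i\chi_i(t)w_i$, where $\chi_i\in C_c^\infty(J)$ and the $w_i\in E$ are trigonometric polynomials.

\begin{lemma}\label{lem:variation}
Let $(x,u)$ be strong on $[a,b]$ and let $\phi$ be a test function on $(a,b)$.
Then
\begin{equation}\label{equ:variation}
\Big(x+\phi,\ u+g^{-1}\big(\dot\phi-\DD f(x)\phi+B(\phi,\phi)\big)\Big)
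\end{equation}
is a process.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:state} we have $\DD f(x)\phi\in L^2(I,E^s)$, so the new control lies in $L^2(I,E)$.
The state equation holds by construction.
The functions $\mathcal E$ of the two pairs agree on $[0,a]$, are both constant on $[a,b]$, and have the same increments on $[b,T]$.
They are therefore identical, and the energy inequalities carry over.
\end{proof}

\begin{definition}
A nonempty set $\cX$ of processes is a {\em variational class} if, together with $(x,u)$, it contains all processes~\eqref{equ:variation} provided by Lemma~\ref{lem:variation}.
A process is a {\em minimising limit} for $\cX$ and $\eta$ if it is the limit of a sequence $(x_n,u_n)\in\cX$ with $A_\eta(x_n,u_n)\to V(\eta)$.
\end{definition}

The set of all processes is a variational class, and its minimising limits are precisely the solutions of Problem~VAR.
In general, a minimising limit need not lie in $\cX$.

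\begin{theorem}[Local maximum principle]\label{thm:maximum}
Let $(x,u)$ be a minimising limit for a variational class and some $\eta\in\Omega$.
Put
\[
p=g^{-1}u,\qquad\beta(t)=\int_0^thx\:\dd t'-\eta(t).
\]
Then every nonempty open subinterval of $I$ contains a nonempty open interval $J$ on which $x$ and $p-h^*\beta$ are continuously differentiable with values in $E^\infty$ (after changing $p$ on a null set), and
\begin{equation}\label{equ:hamilton}
\dot x=f(x)+Qp,\qquad\frac{\dd}{\dd t}(p-h^*\beta)=-L^*p-N(x,p).
\end{equation}
\end{theorem}

\begin{proof}
Let $(x_n,u_n)$ be a minimising sequence converging to $(x,u)$.
By~\eqref{equ:energy} and Fatou's lemma, $\liminf_n\abs{x_n(a)}_1<\infty$ for almost all $a$.
Choose such an $a$ in the given interval, with the further property that every $x_n$ satisfies the energy inequality from time $a$.
Passing to a subsequence, Lemma~\ref{lem:leray}(c) gives $b>a$ in the given interval such that the $x_n$ are strong on $[a,b]$, with uniform bounds.
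Put $J=(a,b)$.
The limit lies in $L^\infty(J,E^1)\cap L^2(J,E^2)$, so $\dot x\in L^2(J,E)$ and $(x,u)$ is strong on $[a,b]$ as well.
By Lemma~\ref{lem:state}, the $x_n$ are bounded in $L^2_{\mathrm{loc}}(J,E^{s+2})$, and by interpolation $x_n\to x$ in $L^2_{\mathrm{loc}}(J,E^{s+1})$.

Let $\phi$ be a test function on $J$ and $\theta\in\R$.
Varying $x_n$ by $\theta\phi$ changes the control by
\[
v_n=g^{-1}\big(\theta\dot\phi-\theta\DD f(x_n)\phi+\theta^2B(\phi,\phi)\big),
\]
which converges strongly in $L^2(I,E)$.
The cost changes by
\[
\int_I\ip{u_n}{v_n}+\frac12\abs{v_n}^2+\theta\,hx_n\cdot h\phi+\frac{\theta^2}{2}\abs{h\phi}^2\:\dd t-\theta\int_Ih\phi\cdot\dd\eta .
\]
This expression is at least $V(\eta)-A_\eta(x_n,u_n)$, which tends to zero.
It converges to the same expression with $(x,u)$ in place of $(x_n,u_n)$.
The limit is thus a nonnegative polynomial in $\theta$ vanishing at $\theta=0$, and its linear coefficient must be zero:
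\[
\int_I\ip{p}{\dot\phi-\DD f(x)\phi}\:\dd t+\int_Ih\phi\cdot\dd\beta=0 .
\]
The last integral equals $-\int_I\ip{h^*\beta}{\dot\phi}\:\dd t$.
Further, \eqref{equ:N} extends by density to $p\in E^{-s}$, $x\in E^{s+1}$ and smooth $y$.
We obtain the second equation in~\eqref{equ:hamilton} in the sense of distributions.
For $\tilde p=p-h^*\beta$ it reads
\[
-\dot{\tilde p}-\nu\Delta\tilde p=\nu\Delta h^*\beta+P(\omega\times p)+N(x,p).
\]

Suppose that $p\in L^2_{\mathrm{loc}}(J,E^\rho)$ with $\rho\geq-s$, as is the case for $\rho=-s$.
Then $gu=Qp\in L^2_{\mathrm{loc}}(J,E^{\rho+2s})$.
Since $\rho+2s\geq\abs{\rho}$, Lemma~\ref{lem:state} gives $x\in C(J,E^{\abs{\rho}+1})$.
Applying~\eqref{equ:product} with the exponents $\rho-1$, $\abs{\rho}+1$ and $\rho-\frac74$, we find $N(x,p)\in L^2_{\mathrm{loc}}(J,E^{\rho-7/4})$.
Now~\eqref{equ:heat} yields $p\in X^{\rho-3/4}(J)$, and in particular $p\in L^2_{\mathrm{loc}}(J,E^{\rho+1/4})$.
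By induction, $x$ and $p$ are continuous on $J$ with values in $E^\infty$.
So are the right hand sides of~\eqref{equ:hamilton}, which completes the proof.
\end{proof}

\section{Roughness of controls}
\label{sec:roughness}

By Theorem~\ref{thm:maximum}, the costate $p$ is as irregular in time as the data in the observed directions, and differentiable in the directions orthogonal to these.
We now exploit this.

\begin{definition}
A path $\beta\in\Omega$ is {\em rough} if it is H\"older continuous with exponent $\frac25$ and there is a dense set of times $t$ at which
\begin{equation}\label{equ:rough}
\limsup_{\epsilon\downarrow0}\epsilon^{-4/5}\abs{c\cdot(\beta(t+\epsilon)-\beta(t))}=\infty\qquad\text{for all }c\in\R^d\setminus\{0\}.
\end{equation}
\end{definition}

Almost every Wiener path is rough, as a consequence of the law of the iterated logarithm; see~\cite{FrizShekhar}, Theorem~2.
Roughness is not affected by a change of sign or by adding a Lipschitz function.

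\begin{theorem}\label{thm:observability}
Let $\beta$ be rough, and let $(x_1,p_1)$ and $(x_2,p_2)$ solve~\eqref{equ:hamilton} with this $\beta$ on an open interval $J$, with the regularity stated in Theorem~\ref{thm:maximum}.
If $hx_1=hx_2$ on $J$, then $x_1(t)-x_2(t)$ is orthogonal to $S$ for all $t\in J$.
\end{theorem}

We first introduce a Poisson bracket on $Z=E^\infty\times E^\infty$, whose points we write as $z=(x,p)$.
By a polynomial on $Z$ we mean a finite sum of continuous multilinear maps evaluated on the diagonal.
Let $\mathcal P$ be the space of real polynomials $G$ for which there is a polynomial $\nabla G=(\nabla_xG,\nabla_pG):Z\to Z$ with $\DD G(z)z'=\ip{\nabla G(z)}{z'}$.
For $F,G\in\mathcal P$ put
\[
X_G=(\nabla_pG,-\nabla_xG),\qquad\{F,G\}=\ip{\nabla F}{X_G},
\]
so that $\{F,G\}$ is the derivative of $F$ along $X_G$.
Since second derivatives are symmetric,
\[
\nabla\{F,G\}=(\DD\nabla F)X_G-(\DD\nabla G)X_F .
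\]
Hence $\{F,G\}\in\mathcal P$, and the Jacobi identity follows from this formula as in finite dimensions.
The space $\mathcal P$ contains the functions
\[
\ell_e(z)=\ip{e}{x}\quad(e\in E^\infty),\qquad\cH(z)=\tfrac12\ip{p}{Qp}+\ip{p}{f(x)},
\]
and~\eqref{equ:hamilton} says that
\begin{equation}\label{equ:hamilton2}
\frac{\dd}{\dd t}\big(z-(0,h^*\beta)\big)=X_{\cH}(z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:observability}]
Write $z_i=(x_i,p_i)$ and consider the linear spaces
\begin{align*}
\mathcal I&=\{F\in\mathcal P;\ F(z_1(t))=F(z_2(t))\text{ for all }t\in J\},\\
\mathcal N&=\{G\in\mathcal P;\ \{F,G\}\in\mathcal I\text{ for all }F\in\mathcal I\}.
\end{align*}
We claim that $\ell_{e_1},\ldots,\ell_{e_d}$ and $\cH$ belong to $\mathcal N$.

Let $F\in\mathcal I$ and put $\partial_jF=\ip{\nabla_pF}{e_j}=-\{F,\ell_{e_j}\}$.
By~\eqref{equ:hamilton2}, in every Sobolev norm,
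\[
z_i(t+\epsilon)-z_i(t)=\big(0,h^*(\beta(t+\epsilon)-\beta(t))\big)+O(\epsilon).
\]
We expand $F$ about $z_i(t)$, use the H\"older continuity of $\beta$ for the remainder, and subtract the results for $i=1,2$.
This gives
\[
\sum_j\big(\partial_jF(z_1(t))-\partial_jF(z_2(t))\big)\big(\beta_j(t+\epsilon)-\beta_j(t)\big)=O(\epsilon^{4/5}).
\]
By~\eqref{equ:rough}, the coefficients vanish for a dense set of $t\in J$, and by continuity for all $t\in J$.
Thus $\partial_jF\in\mathcal I$, that is, $\ell_{e_j}\in\mathcal N$.

It follows that all iterated derivatives $\partial_{j_1}\cdots\partial_{j_n}F$ lie in $\mathcal I$.
As $F$ is a polynomial, Taylor's formula yields
\[
F\big(z_1(t)+(0,h^*c)\big)=F\big(z_2(t)+(0,h^*c)\big)\qquad\text{for all }t\in J,\ c\in\R^d .
\]
Fix $t_0\in J$ and take $c=\beta(t_0)-\beta(t)$.
By~\eqref{equ:hamilton2}, both sides are then differentiable in $t$, with derivatives $\{F,\cH\}(z_i(t_0))$ at $t=t_0$.
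Hence $\{F,\cH\}\in\mathcal I$, and the claim is proved.

By the Jacobi identity, $\mathcal N$ is closed under brackets.
Therefore the space $\mathcal K=\mathcal I\cap\mathcal N$ satisfies $\{\mathcal K,\mathcal N\}\subset\mathcal K$.
It contains the constants and, because $hx_1=hx_2$, the functions $\ell_{e_j}$.
If $\ell_e$ and $\ell_{e'}$ lie in $\mathcal K$, then so do $m_e=\{\ell_e,\cH\}$ and $m_{e'}=\{\ell_{e'},\cH\}$.
Lemma~\ref{lem:brackets} below then shows that $\ell_{e*e'}$ and $\ell_{\Gamma(e)}$ lie in $\mathcal K$.
We conclude that $\ell_e\in\mathcal K\subset\mathcal I$ for every $e\in S$.
\end{proof}

\begin{lemma}\label{lem:brackets}
For $e,e'\in E^\infty$ we have, up to additive constants,
\[
\{m_e,m_{e'}\}=\ell_{e*e'},\qquad\{\{\{\cH,m_e\},m_e\},m_e\}=-3\ell_{\Gamma(e)} .
\]
\end{lemma}

\begin{proof}
Let $q=Qe$ and $w=N(q,e)$.
We have $m_e=\ip{q}{p}+\ip{e}{f(x)}$, so $\nabla_pm_e=q$ and $\nabla_xm_e=L^*e+N(x,e)$.
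Thus, up to a constant,
\[
\{m_e,m_{e'}\}=\ip{N(x,e)}{Qe'}-\ip{N(x,e')}{Qe},
\]
which equals $\ip{e*e'}{x}$ by~\eqref{equ:N}.
The vector field $X_{m_e}$ has the explicit flow
\[
x(\theta)=x+\theta q,\qquad p(\theta)=p-\theta\big(L^*e+N(x,e)\big)-\tfrac12\theta^2w,
\]
along which $f(x(\theta))=f(x)+\theta\DD f(x)q-\theta^2B(q,q)$.
The triple bracket is six times the coefficient of $\theta^3$ in $\cH(x(\theta),p(\theta))$.
This coefficient is
\[
\ip{L^*e+N(x,e)}{\tfrac12Qw+B(q,q)}-\tfrac12\ip{w}{\DD f(x)q},
\]
and by~\eqref{equ:N} it differs from $-\frac12\ip{\Gamma(e)}{x}$ by a constant.
\end{proof}

Note that $L$ contributes only to the constants.
This is the reason why the viscosity does not appear in Hypothesis~\ref{hyp:II}.

\section{The value function and uniqueness}
\label{sec:value}

The output of a minimiser is, up to sign, the gradient of the value function with respect to the data.
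This gives the remaining ingredient.

\begin{lemma}\label{lem:output}
Let $\cX$ be a variational class.
For almost every $\eta$, all minimising limits have the same output $hx$.
\end{lemma}

\begin{proof}
Let $\kappa\in\Omega$ be continuously differentiable, and let $\Omega_\kappa$ be the set of $\eta$ for which $\theta\mapsto V(\eta+\theta\kappa)$ is not differentiable at zero.
Since $V$ is continuous and concave, $\Omega_\kappa$ is a Borel set which meets every line parallel to $\kappa$ in at most countably many points.
By Fubini's theorem, $\Omega_\kappa-\theta\kappa$ is a Wiener null set for almost every $\theta$.
By the Cameron--Martin theorem, $\Omega_\kappa$ is then itself a null set.

Let $(x_n,u_n)$ be a minimising sequence for $\eta$ with limit $(x,u)$.
Evaluating $A_{\eta+\theta\kappa}$ along this sequence gives
\[
V(\eta+\theta\kappa)\leq V(\eta)-\theta\int_Ihx\cdot\dot\kappa\:\dd t\qquad\text{for all }\theta\in\R .
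\]
If $\eta\notin\Omega_\kappa$, the integral must equal $-\frac{\dd}{\dd\theta}V(\eta+\theta\kappa)|_{\theta=0}$, and so it is the same for all minimising limits.
Now let $\kappa$ run through a countable set whose derivatives are dense in $L^2(I,\R^d)$.
\end{proof}

\begin{theorem}\label{thm:class}
Assume Hypothesis~\ref{hyp:II} and let $\cX$ be a variational class.
Then for almost every $\eta$, all minimising sequences in $\cX$ converge to one and the same process.
\end{theorem}

\begin{proof}
Let $\eta$ be rough and such that the conclusion of Lemma~\ref{lem:output} holds.
Two minimising limits $(x_1,u_1)$ and $(x_2,u_2)$ then have the same output and hence the same $\beta$.
This $\beta$ is rough because $hx_1$ is bounded.
Given a nonempty open subinterval of $I$, we apply Theorem~\ref{thm:maximum} to the first process and then, inside the resulting interval, to the second.
We obtain an interval $J$ on which both solve~\eqref{equ:hamilton}.
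For $t\in J$, the field $x_1(t)-x_2(t)$ is smooth, and it is orthogonal to $S$ by Theorem~\ref{thm:observability}.
By Hypothesis~\ref{hyp:II} it vanishes.

Thus $x_1=x_2$ on a dense subset of $I$, and by weak continuity on all of $I$.
Since $g$ is injective, the state equation gives $u_1=u_2$.
So there is only one minimising limit.
By Lemmas~\ref{lem:leray}(b) and~\ref{lem:cost}(a), each subsequence of a minimising sequence has a further subsequence converging to it, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniqueness}]
Apply Theorem~\ref{thm:class} to the class of all processes.
Together with Theorem~\ref{thm:existence}, this gives item~(a).
The sequence in item~(b) is minimising for $\eta$ by Lemma~\ref{lem:cost}(c), so it converges to $(x_*,u_*)$.
Lemma~\ref{lem:cost}(b) gives $\norm{u_n}\to\norm{u_*}$, and therefore the controls converge strongly.

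For item~(c), let $\cX_m$ be the set of processes whose state has spectrum in $\{\abs{k}\leq m\}$.
For large $m$ it contains the process with constant state $\xi$.
It also contains its limits, so the minimum over $\cX_m$ is attained.
The increasing union of the $\cX_m$ is a variational class, in which $(x_m,u_m)$ is a minimising sequence, and Theorem~\ref{thm:class} applies again.
\end{proof}

\section{Examples of observation operators}
\label{sec:examples}

We begin with Fourier modes, for which the operation $*$ alone is sufficient.
We write $Q_k=g_k^2$, and $P_k$ for the orthogonal projection of $\R^3$ onto $k^\perp$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(a)]
The complexification $S+iS$ is closed under the complex bilinear extension of $*$.
Let $\bar K$ be the set of $k\neq0$ such that $a\mathrm e^{ik\cdot r}\in S+iS$ for all $a\perp k$.
This set is symmetric and contains $K$.
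Let $k,l\in\bar K$ be linearly independent and put $m=k+l$.
For $a\perp k$ and $b\perp l$, formula~\eqref{equ:star} and the relation $P_ml=-P_mk$ give
\[
(a\mathrm e^{ik\cdot r})*(b\mathrm e^{il\cdot r})
=iP_m\big[(Q_k+Q_l)(a\cdot b)k+Q_l(b\cdot k)a-Q_k(a\cdot l)b\big]\mathrm e^{im\cdot r}.
\]
Let $n=k\times l$.
The choice $a=b=n$ produces a nonzero multiple of $P_mk$, and the choice $a=n$, $b=n\times l$ produces a nonzero multiple of $n$.
These two vectors span $m^\perp$, so $k+l\in\bar K$.

Now let $k,l\in\bar K$ be parallel with $k+l\neq0$, and pick $j\in K$ not parallel to them.
The previous step shows in turn that $k+j$, $(k+j)+l$ and $(k+j+l)-j$ lie in $\bar K$.
Hence $\bar K\cup\{0\}$ is a group, which must be $\Z^3$.
So $S$ contains all trigonometric polynomials in $E$.
\end{proof}

With a single observation we need $\Gamma$ to get started, since $e*e=0$.
The idea is to add to $e$ a very small wave of very high frequency.
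Repeated brackets amplify this wave until it dominates, and the bracket of two such waves produces a prescribed field of low frequency.
Let $S(e)$ be the space $S$ generated by the single field $e$, and let $\ii_1,\ii_2,\ii_3$ be the standard basis of $\R^3$.

\begin{lemma}\label{lem:generic}
Let $\chi$ be a real scalar trigonometric polynomial, $\mu\in\{1,2,3\}$ and $\epsilon>0$.
Then the set $U$ of all $e\in E^\infty$ for which $P\big(\chi^2(Qe)_\mu\ii_\mu\big)$ has distance less than $\epsilon$ from $S(e)$, in the norm of $E$, is open and dense in $E^\infty$.
\end{lemma}

\begin{proof}
The elements of $S(e)$ are the values at $e$ of finite expressions formed with $*$, $\Gamma$ and linear combinations.
Each expression is continuous on $E^\infty$, so $U$ is open.
To prove density we take $\mu=3$, the other cases differing only in notation.
It suffices to approximate a given trigonometric polynomial $e\in E$ by elements of $U$.
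Put $q=Qe$.
For a large integer $M$ and a scalar trigonometric polynomial $\varphi$, define
\[
c_n=\cos(Mr_3+n\pi/2),\qquad\alpha_n[\varphi]=\varphi c_n\ii_1 .
\]
The symbols $O$ and $o$ refer to $M\to\infty$ and to the norm $\sum_k\abs{\hat v(k)}$.
This norm dominates that of $L^2$ and is submultiplicative, and $P$ and $Q$ are bounded in it.
All fields below are trigonometric polynomials of degree $O(M)$, so a derivative costs at most a factor $O(M)$.
We have
\begin{equation}\label{equ:defwave}
\Def\alpha_n[\varphi]=M\varphi c_{n+1}(\ii_1\otimes\ii_3+\ii_3\otimes\ii_1)+O(1).
\end{equation}
If $k$ is at bounded distance from $\pm M\ii_3$, then $P_k\ii_1=\ii_1+O(M^{-1})$ and $P_k\ii_3=O(M^{-1})$.
Consequently
\begin{equation}\label{equ:amplify}
\psi:=P\alpha_0[\chi]=\alpha_0[\chi]+O(M^{-1}),\qquad
N(q,\alpha_n[\varphi])=M\alpha_{n+1}[q_3\varphi]+O(1).
\end{equation}

Define polynomial maps on $E^\infty$ by $\Theta_2=\Gamma$ and $\Theta_{n+1}(v)=\Theta_n(v)*v$.
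Then $\Theta_n(v)\in S(v)$, and every term in $\Theta_n$ contains $n$ derivatives.
Let a prime denote the derivative at $e$ in the direction $\psi$.
We claim that
\begin{equation}\label{equ:linearised}
\Theta_n'=M^n\alpha_n[q_3^n\chi]+O(M^{n-1})\qquad\text{for }n\geq2 .
\end{equation}
In the notation of~\eqref{equ:gamma} we have $q'=Q\psi=O(1)$ and $B(q,q)'=O(M)$.
Since $N$ does not differentiate its first argument, \eqref{equ:amplify} gives
\[
w'=N(q,\psi)+N(q',e)=M\alpha_1[q_3\chi]+O(1).
\]
For the same reason $\Gamma'=N(q,w')+O(M)$, which proves~\eqref{equ:linearised} for $n=2$.
If it holds for $n$, then differentiating $\Theta_{n+1}(v)=N(Qv,\Theta_n(v))-N(Q\Theta_n(v),v)$ gives $\Theta_{n+1}'=N(q,\Theta_n')+O(M^n)$, and the claim for $n+1$ follows from~\eqref{equ:amplify}.
Being linear in $\psi$, the field $\Theta_n'$ has its spectrum at bounded distance from $\pm M\ii_3$.

Fix an integer $j>2s$ and put $e_M=e+M^{-j}\psi$, so that $e_M\to e$ in $E^{j-1}$.
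Expanding the polynomial $\Theta_n$, we get
\[
\Theta_n(e_M)=\Theta_n(e)+M^{-j}\Theta_n'+O(M^{n-2j}).
\]
Therefore, for $n\geq2j$,
\[
v_n:=M^{j-n}\Theta_n(e_M)=M^{-n}\Theta_n'+O(M^{-j})=\alpha_n[q_3^n\chi]+o(1).
\]
Put $\gamma=Q_{M\ii_3}$.
By Hypothesis~\ref{hyp:I}(b), we have $Q_k/\gamma\to1$ uniformly on the spectrum of $\Theta_n'$, and $M^{-j}=o(\gamma)$.
Hence $Qv_n=\gamma\big(\alpha_n[q_3^n\chi]+o(1)\big)$.
From~\eqref{equ:star} and~\eqref{equ:defwave} we now obtain
\[
\frac{1}{\gamma M}\,v_n*v_{n+1}
=P\big(q_3^{2n+1}\chi^2(c_{n+1}^2-c_nc_{n+2})\ii_3\big)+o(1)
=P\big(q_3^{2n+1}\chi^2\ii_3\big)+o(1).
\]
The left hand side lies in $S(e_M)$.
Thus the distance of $P(\Pi(q_3)\chi^2\ii_3)$ from $S(e_M)$ tends to zero for every odd polynomial $\Pi(t)$ divisible by $t^{4j+1}$.
Such polynomials approximate $t$ uniformly on any interval $[-R,R]$; take $t\big(1-(1-t^2/R^2)^m\big)^{2j}$ with $m$ large.
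Since also $Qe_M\to q$ in $E$, we have $e_M\in U$ for large $M$.
As $j$ can be taken arbitrarily large, $e$ lies in the closure of $U$ in $E^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(b)]
We intersect the sets $U$ of Lemma~\ref{lem:generic} over $\mu=1,2,3$, rational $\epsilon>0$, and a countable family of $\chi$ which is dense in $C(\T^3)$.
We intersect further with the open dense sets $\{e;\ (Qe)_\mu(r)\neq0\}$, where $\mu=1,2,3$ and $r$ runs through a countable dense subset of $\T^3$.
By Baire's theorem, the result is a dense $G_\delta$ set.
If $e_1$ belongs to it and $y\in E^\infty$ is orthogonal to $S\supset S(e_1)$, then
\[
\int_{\T^3}\chi^2(Qe_1)_\mu\,y_\mu\:\dd r=0
\]
for each $\mu$ and all continuous $\chi$.
Hence $(Qe_1)_\mu y_\mu$ vanishes identically.
So $y$ vanishes on a dense set, and $y=0$.
\end{proof}

The counterexamples come from the breaking of a translation symmetry.

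\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $k\in K$.
Let $\Lambda$ be the group generated by $K$ if this is not $\Z^3$, and let $\Lambda=\Z k$ otherwise.
Call a field or a process {\em symmetric} if it has spectrum in $\Lambda$.
This is equivalent to invariance under all translations $\rho\in\T^3$ such that $\mathrm e^{il\cdot\rho}=1$ for every $l\in\Lambda$.
These translations map processes to processes, and they preserve $A_\eta$ if $h^*\eta$ is symmetric.
For such $\eta$, a unique minimiser would have to be symmetric.

Let $V$ and $V_{\mathrm{sym}}$ be the value functions of all processes and of the symmetric processes, respectively.
Both are continuous, and $V_{\mathrm{sym}}$ does not depend on the $g_l$ with $l\notin\Lambda$.
Take $\eta(t)=t\,hv$ with $0\neq v\in E_{\{\pm k\}}$.
We will achieve $V(\eta)<V_{\mathrm{sym}}(\eta)$ by increasing finitely many $g_l$ with $l\notin\Lambda$.
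This proves both assertions, because the inequality persists near $\eta$, and $h^*\eta'$ is symmetric for every $\eta'$ if $K\subset\Lambda$.

The symmetric process with state $\theta tv$ has negative cost for small $\theta>0$.
A minimiser $(x,u)$ among symmetric processes therefore has $u\neq0$, since $u=0$ would imply $x=0$.
Let $a$ be the largest time such that $u$ vanishes almost everywhere on $[0,a]$.
Then $x=0$ on $[0,a]$, so the energy inequality holds from time $a$, and by Lemma~\ref{lem:leray}(c) the process is strong on some interval $[a,b]$.
Since $u$ does not vanish almost everywhere on $(a,b)$, there is $\chi\in C_c^\infty(a,b)$ with
\[
\bar p:=\int_I\chi^2g^{-1}u\:\dd t\neq0 .
\]

We look for a trigonometric polynomial $w\in E$ with spectrum outside $\Lambda\cup K$ and $\ip{\bar p}{B(w,w)}<0$.
Let $m\in\Lambda$ be such that the $m$th Fourier coefficient $c$ of $\bar p$ is nonzero.
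As $c\cdot m=0$, the set $\{l\in\Z^3;\ (l\times m)\cdot c=0\}$ is a proper subgroup, and it contains $m$.
No group is the union of two proper subgroups, so there is $l\notin\Lambda$ such that $n=l\times m$ satisfies $n\cdot c\neq0$.
Adding a large multiple of $m$ to $l$, we may assume $l,l+m\notin K$.
For $w_1\in E_{\{\pm l\}}$ and $w_2\in E_{\{\pm(l+m)\}}$ we have $B(w_1,w_1)=B(w_2,w_2)=0$, and so by~\eqref{equ:N}
\[
\ip{\bar p}{B(w_1+w_2,w_1+w_2)}=-\int_{\T^3}w_1^{\mathrm t}(\Def\bar p)w_2\:\dd r .
\]
This bilinear form is not zero: its complex extension takes the value $-i(n\cdot c)\abs{n}^2$ at $w_1=n\mathrm e^{il\cdot r}$ and $w_2=(n\times(l+m))\mathrm e^{-i(l+m)\cdot r}$.
Hence it takes a negative value at some real $w_1,w_2$, and we put $w=w_1+w_2$.

Let $\phi=\chi w$.
Then $h\phi=0$, and $y=\dot\phi-\DD f(x)\phi\in L^2(I,E^s)$ has spectrum outside $\Lambda$.
By increasing finitely many $g_l=g_{-l}$ with $l\notin\Lambda$, we can make $\norm{g^{-1}y}$ as small as we like, without affecting $(x,u)$, $\bar p$ or Hypothesis~\ref{hyp:I}.
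Since $u$ is orthogonal to $g^{-1}y$, the variation~\eqref{equ:variation} by $\theta\phi$ changes the cost by
\[
\theta^2\Big(\tfrac12\norm{g^{-1}y}^2+\ip{\bar p}{B(w,w)}\Big)+O(\theta^3),
\]
which is then negative for small $\theta\neq0$.
\end{proof}

We close with the Lorenz'63 example of~\cite{Broecker}.
Here $E=\R^3$, $g$ is the identity, $hx=x_1$, and
\[
f(x)=\big(\sigma(x_2-x_1),\ -\sigma x_1-x_2-x_1x_3,\ x_1x_2-bx_3-b(\varrho+\sigma)\big)
\]
with positive parameters $\sigma,b,\varrho$; subscripts now denote coordinates.
By Theorems~1 and~2 of~\cite{Broecker}, for almost every $\eta$ minimisers exist and satisfy~\eqref{equ:hamilton2} on all of $I$, with $p=u$.
The bound $\sup\abs{x}\leq C(1+\norm{u})$ is also given there, so Lemmas~\ref{lem:cost} and~\ref{lem:output} hold with the same proofs.
For almost every $\eta$ and any two minimisers, the space $\mathcal K$ in the proof of Theorem~\ref{thm:observability} therefore contains $x_1$, and hence $m=\{x_1,\cH\}=p_1+\sigma(x_2-x_1)$.
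A direct calculation gives
\[
\{\{\cH,m\},m\}=2\sigma x_3+\text{const},\qquad\{\{x_3,\cH\},m\}=x_2 .
\]
Thus $\mathcal K$ contains all three coordinates.
For every initial condition and every window, the minimiser in this example is almost surely unique.

\begin{thebibliography}{99}

\bibitem{AgrachevSarychev}
A.~A. Agrachev and A.~V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005), 108--152.

\bibitem{ABC}
D.~Albritton, E.~Bru\'e, and M.~Colombo, \emph{Non-uniqueness of Leray solutions of the forced Navier--Stokes equations}, Ann. of Math. \textbf{196} (2022), 415--455.

\bibitem{AOT}
A.~Azouani, E.~Olson, and E.~S. Titi, \emph{Continuous data assimilation using general interpolant observables}, J. Nonlinear Sci. \textbf{24} (2014), 277--304.

\bibitem{Broecker}
J.~Br\"ocker, \emph{Existence and uniqueness for variational data assimilation in continuous time}, arXiv:1805.09269.

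\bibitem{ChristofHafemeyer}
C.~Christof and D.~Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

\bibitem{Cox}
G.~Cox, \emph{Large-time uniqueness in a data assimilation problem for Burgers' equation}, arXiv:1207.4782.

\bibitem{DFS}
P.~D'Ancona, D.~Foschi, and S.~Selberg, \emph{Atlas of products for wave-Sobolev spaces on $\R^{1+3}$}, Trans. Amer. Math. Soc. \textbf{364} (2012), 31--63.

\bibitem{Derber}
J.~C. Derber, \emph{A variational continuous assimilation technique}, Mon. Weather Rev. \textbf{117} (1989), 2437--2446.

\bibitem{FrizShekhar}
P.~Friz and A.~Shekhar, \emph{Doob--Meyer for rough paths}, arXiv:1205.2505.

\bibitem{Fursikov}
A.~V. Fursikov, \emph{Properties of solutions of some extremal problems connected with the Navier--Stokes system}, Math. USSR-Sb. \textbf{46} (1983), 323--351.

\bibitem{HairerMattingly}
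M.~Hairer and J.~C. Mattingly, \emph{Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing}, Ann. of Math. \textbf{164} (2006), 993--1032.

\bibitem{HairerPillai}
M.~Hairer and N.~S. Pillai, \emph{Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths}, Ann. Probab. \textbf{41} (2013), 2544--2598.

\bibitem{HLS}
V.~H. Hoang, K.~J.~H. Law, and A.~M. Stuart, \emph{Determining white noise forcing from Eulerian observations in the Navier Stokes equation}, arXiv:1303.4677.

\bibitem{IturriagaKhanin}
R.~Iturriaga and K.~Khanin, \emph{Burgers turbulence and random Lagrangian systems}, Comm. Math. Phys. \textbf{232} (2003), 377--428.

\bibitem{KimPollard}
J.~Kim and D.~Pollard, \emph{Cube root asymptotics}, Ann. Statist. \textbf{18} (1990), 191--219.

\bibitem{LMW}
S.~Lanthaler, S.~Mishra, and F.~Weber, \emph{On Bayesian data assimilation for PDEs with ill-posed forward problems}, arXiv:2107.07593.

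\bibitem{MattinglyPardoux}
J.~C. Mattingly and \'E.~Pardoux, \emph{Malliavin calculus for the stochastic 2D Navier--Stokes equation}, Comm. Pure Appl. Math. \textbf{59} (2006), 1742--1790.

\bibitem{Mortensen}
R.~E. Mortensen, \emph{Maximum-likelihood recursive nonlinear filtering}, J. Optim. Theory Appl. \textbf{2} (1968), 386--394.

\bibitem{RRS}
J.~C. Robinson, J.~L. Rodrigo, and W.~Sadowski, \emph{The three-dimensional Navier--Stokes equations: classical theory}, Cambridge University Press, 2016.

\bibitem{Romito}
M.~Romito, \emph{Ergodicity of the finite dimensional approximation of the 3D Navier--Stokes equations forced by a degenerate noise}, J. Stat. Phys. \textbf{114} (2004), 155--177.

\bibitem{Schaft}
A.~J. van der Schaft, \emph{Controllability and observability for affine nonlinear Hamiltonian systems}, IEEE Trans. Automat. Control \textbf{27} (1982), 490--492.

\bibitem{Sohr}
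H.~Sohr, \emph{The Navier--Stokes equations: an elementary functional analytic approach}, Birkh\"auser, 2001.

\bibitem{Takens}
F.~Takens, \emph{Detecting strange attractors in turbulence}, Lecture Notes in Math., vol.~898, Springer, 1981, pp.~366--381.

\bibitem{Temam}
R.~Temam, \emph{Navier--Stokes equations and nonlinear functional analysis}, 2nd ed., SIAM, 1995.

\bibitem{Tremolet}
Y.~Tr\'emolet, \emph{Accounting for an imperfect model in 4D-Var}, Q. J. R. Meteorol. Soc. \textbf{132} (2006), 2483--2504.

\bibitem{ZeitouniDembo}
O.~Zeitouni and A.~Dembo, \emph{An existence theorem and some properties of maximum a posteriori estimators of trajectories of diffusions}, Stochastics \textbf{23} (1988), 197--218.

\end{thebibliography}

\end{document}
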